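\documentclass[11pt,letterpaper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\avg}{avg}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{defin}{Definition}

\title{Hidden Symmetries Are Exponentially Rare in Wide Deep ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Permuting the hidden neurons of a ReLU network, or rescaling them by positive numbers, does not change the function it realizes. With one hidden layer these are generically the only symmetries. With two or more, there are open sets of parameters with further, hidden symmetries, and it has been an open problem how much of parameter space these occupy. We show that for every architecture with $L$ hidden layers and $N$ hidden neurons their Gaussian measure is at most $CN^2\exp(-cw/L^3)$, where $w$ is the least width among the input layer and the first $L-1$ hidden layers. For $L\geq2$ it is at least $\exp(-Cw)$. The proof shows that the bent hyperplanes of a random network cross one another as flat hyperplanes would, and that such crossings determine a generic parameter.
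\end{abstract}

\maketitle

\section{Introduction}

Let $\mathbf n=(n_0,\dots,n_{L+1})$ be an architecture with $L\geq1$ hidden layers, and let
$$
\Omega=\prod_{\ell=1}^{L+1}\bigl(M_{n_\ell\times n_{\ell-1}}(\R)\times\R^{n_\ell}\bigr)
$$
be its parameter space. A parameter $\theta=(A_\ell,b_\ell)_\ell$ consists of \textit{weights} $A_\ell$ and \textit{biases} $b_\ell$. With $\sigma(t)=\max\{0,t\}$ applied coordinatewise, the \textit{realization map} $\rho:\Omega\to C^0(\R^{n_0},\R^{n_{L+1}})$ is given by
$$
y_0(x)=x,\qquad z_\ell=A_\ell y_{\ell-1}+b_\ell,\qquad y_\ell=\sigma(z_\ell),\qquad \rho(\theta)=z_{L+1}.
$$
Write $H_n$ for the group generated by the $n\times n$ permutation matrices and positive diagonal matrices. The Lie group $H=H_{n_1}\times\dots\times H_{n_L}$ acts on $\Omega$ by
$$
h\cdot\theta=(h_\ell A_\ell h_{\ell-1}^{-1},\,h_\ell b_\ell)_\ell,\qquad h_0=1,\quad h_{L+1}=1,
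$$
and $\rho$ is constant on orbits. We write $\rho^{-1}(\theta)$ for the fibre of $\rho$ through $\theta$. If $\rho^{-1}(\theta)=H\cdot\theta$ then $\theta$ is \textit{identifiable}, and otherwise it has \textit{hidden symmetries}.

For $L=1$, the main theorem of Ramakrishnan \cite{Ram} states that the parameters whose fibre is diffeomorphic to $H$ are dense; the proof exhibits a Zariski open set of them. Earlier identifiability criteria for shallow networks are in \cite{PTS,SG}, and minimal shallow representations are studied in \cite{DK,Lin}. For $L\geq2$ density is false, because a neuron can be stably inactive \cite{GLMW}. The question is then how large the identifiable set is. Following the work of Rolnick and Kording \cite{RK}, Phuong and Lampert \cite{PL}, and Grigsby, Lindsey and Rolnick \cite{GLR}, it was shown by Grillo and Mont\'ufar \cite{GM} that this set has nonempty interior whenever $n_0,\dots,n_L\geq2$. They leave its volume as an open problem. For $L=2$ and $n_1\leq n_0$, Gegenfurtner, Grillo and Mont\'ufar \cite{GGM} classify the generic fibres and obtain a relative volume of at least $1-n_22^{-n_1}-n_12^{-n_1n_2}$. For larger depth, experiments in \cite{GLR} suggest that a random parameter is identifiable with probability tending to $1$ as the width and input dimension grow. We know of no earlier proof of this for any $L\geq3$.

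Our main result extends the theorem of \cite{Ram} to all architectures, and proves this prediction with an exponential rate. Throughout, $c,C>0$ denote absolute constants, and
$$
N=n_1+\dots+n_L,\qquad w=\min\{n_0,\dots,n_{L-1}\}.
$$

\begin{theorem}\label{thm:main}
For every architecture there are a nonzero polynomial $Q$ on $\Omega$ and an open set $\mathcal W$ of weights, invariant under multiplying any $A_\ell$ by a positive scalar, with the following properties.
\begin{enumerate}
\item If the weights of $\theta$ lie in $\mathcal W$ and $Q(\theta)\neq0$, then the fibre $\rho^{-1}(\theta)$ equals $H\cdot\theta$ and is diffeomorphic to $H$.
\item If $L=1$, then $\mathcal W$ contains all weights. For every $L$, if the entries of the $A_\ell$ are independent, and are all standard Gaussian or all uniform on $[-1,1]$, then
$$
\Prob\bigl((A_\ell)_\ell\notin\mathcal W\bigr)\leq CN^2\exp(-cw/L^3).
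$$
\end{enumerate}
\end{theorem}

The case $L=1$ is the theorem of \cite{Ram}. For general $L$, the same quantity bounds the proportion of parameters with hidden symmetries in any cube or ball centred at the origin. The widths may rise and fall in any order, and the last hidden layer may consist of a single neuron. The fibre is taken in all of $\Omega$, so competing parameters are not assumed to be generic.

The proof has a deterministic half and a probabilistic half. The first (Proposition \ref{prop:linked}) says that a generic parameter is identifiable if each neuron has a connected, visible piece of its zero set, and the pieces from consecutive layers meet. This is a variant of the criteria in \cite{RK,PL,GLR,GM}. From these works we take the idea of reading the order of the layers from the way zero sets bend, and the passage from generic to arbitrary competitors is also made in \cite{GM}. We prove the local form that we need in full, using algebraically independent coordinates as is customary in rigidity theory \cite{Con}. Some genericity is unavoidable here, as the counterexample of \cite{Ram} to \cite[Lem.~D.15]{GLR} shows.

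The main new step is that random networks meet this criterion. We show (Proposition \ref{prop:flat}) that on a ball of dimension about $w/L$, all $N$ preactivations are uniformly close to linear functions with nearly orthogonal gradients. A topological argument then produces the required pieces. Approximate linearity of random networks is a known theme in the study of training \cite{ALS} and of adversarial examples \cite{DS,BBC,MW}; for instance, \cite{BBC} treats constant depth and polynomially related widths. We combine moment bounds at a single input with Morrey's inequality. This avoids any count of activation regions, and is the reason that only the smallest width enters the exponent.

We also show that $w$ is the correct quantity to put there.

\begin{theorem}\label{thm:sharp}
Let $L\geq2$, and let the coordinates of $\theta\in\Omega$ be independent standard Gaussians. Then
$$
\exp(-Cw)\leq\Prob(\theta\textup{ has hidden symmetries})\leq CN^2\exp(-cw/L^3).
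$$
\end{theorem}

Thus at any fixed depth $L\geq2$ this probability is $\exp(-\Theta(w))$ as $w\to\infty$, provided $\log N=o(w)$. The depth may also grow. For example, take $n_0=\dots=n_L=n$ and $L\leq c'(n/\log n)^{1/3}$ with $c'$ a small absolute constant. Then hidden symmetries have probability at most $C/n$. We do not claim that the power $L^3$ is optimal. For narrow architectures our upper bound is vacuous and does not replace the existence theorem of \cite{GM}, and for the architectures of \cite{GGM} their bound has better constants.

\section{Notation and Preliminaries}

\subsection{Notation}
The letters $\kappa,\mu,\nu$ denote neurons, which are hidden unless we say otherwise. A neuron $\nu$ lies in layer $\ell(\nu)$. Its \textit{row} $(a_\nu,b_\nu)$ is the corresponding row of $[A_{\ell(\nu)}\ b_{\ell(\nu)}]$, and $a_{\nu\mu}$ is the weight from $\mu$ to $\nu$. Its preactivation is $z_\nu$, and $Z_\nu=\{x:z_\nu(x)=0\}$. It is \textit{active} at $x$ if $z_\nu(x)>0$. We put $V(x)=\{\nu:x\in Z_\nu\}$, and call $x$ a \textit{simple point} of $Z_\nu$ if $V(x)=\{\nu\}$. The same objects for a second parameter $\theta'$ carry a prime.

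A parameter is \textit{generic} if its coordinates are algebraically independent over $\Q$. Almost every parameter is generic. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\op$ and $\|\cdot\|_\HS$ for the operator and Hilbert--Schmidt norms, and $\|X\|_s=(\E|X|^s)^{1/s}$. The constants $c,C$ may change from line to line.

\subsection{Preliminaries from geometry and topology}
We use the following standard results.

\begin{lemma}\label{lem:standard}\
\begin{enumerate}
\item A subset of $\R^n$ defined by a first-order formula of ordered fields with rational coefficients is a Boolean combination of sign conditions on finitely many polynomials. A semialgebraic set has finitely many components \cite{BCR}.
\item If a Lie group acts smoothly on a manifold, and a point has closed orbit and trivial stabilizer, then its orbit map is a smooth embedding \cite[Ch.~7]{Lee}, \cite[Ch.~II, Th.~3.2]{Hel}.
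\item A connected topological $m$-manifold stays connected when a subset of dimension at most $m-2$ is removed \cite[Ch.~IV]{HW}.
\item (Poincar\'e--Miranda.) Continuous functions $F,G$ on $[-1,1]^2$ with $F(-1,t)<0<F(1,t)$ and $G(s,-1)<0<G(s,1)$ for all $s,t$ have a common zero.
\end{enumerate}
\end{lemma}

The next lemma is a case of the classical Phragm\'en--Brouwer property.

\begin{lemma}\label{lem:separate}
Let $X\subseteq\R^d$ be open and star-shaped, and let $F$ be closed in $X$ with finitely many components. If $F$ separates two points $p,q$ of $X\setminus F$, then so does some component of $F$.
\end{lemma}
\begin{proof}
Let $F_1,F_2$ be disjoint and closed in $X$. As $X$ is contractible, the Mayer--Vietoris sequence shows that
$\mathrm H_0(X\setminus(F_1\cup F_2))\to \mathrm H_0(X\setminus F_1)\oplus \mathrm H_0(X\setminus F_2)$
is injective. Applying this to $[p]-[q]$, if $F_1\cup F_2$ separates $p$ and $q$ then $F_1$ or $F_2$ does. Now induct on the number of components.
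\end{proof}

\subsection{Preliminaries from probability}
A \textit{random row} is a vector $a$ whose entries are independent, and are all standard Gaussian or all uniform on $[-\sqrt3,\sqrt3]$. For a fixed vector $p$, a fixed matrix $J$, $s\geq1$ and $t>0$, we have the subgaussian bounds \cite[Ch.~2]{Ver} and \cite[Th.~2.1]{RV}:
\begin{gather}
\|\ip ap\|_s\leq C\sqrt s\,|p|,\qquad \Prob\bigl(|\ip ap|>t|p|\bigr)\leq2e^{-ct^2},\label{eq:subg}\\
\Prob\bigl(|Ja|<\|J\|_\HS-t\|J\|_\op\bigr)\leq2e^{-ct^2}.\label{eq:HW}
\end{gather}
Moreover, the density $\psi$ of the orthogonal projection of $a$ to any $3$-dimensional subspace satisfies
\begin{equation}\label{eq:density}
\psi(t)\leq Ce^{-c|t|^2}.
\end{equation}
This is clear in the Gaussian case. In the uniform case $\psi$ is isotropic and log-concave, so $\psi\geq c$ on the ball of radius $1/9$ about $0$ by \cite[Th.~5.14]{LV}. Hence $\psi\geq\sqrt{c\psi(t)}$ on the ball of radius $1/18$ about $t/2$. That ball has probability at most $Ce^{-c|t|^2}$ by \eqref{eq:subg}, which gives \eqref{eq:density}.

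\begin{lemma}\label{lem:gamma}
Let $Y\geq0$ satisfy $\E Y^k\leq m\,(k-1)!\,\beta^{k-1}$ for all integers $k\geq1$, where $m\geq0$ and $\beta>0$. Then the average $\bar Y$ of $n$ independent copies of $Y$ satisfies $\|\bar Y\|_s\leq m+\beta s/n$ for all integers $s\geq1$.
\end{lemma}
\begin{proof}
We may assume $m>0$. A gamma variable with mean $m$ and scale $\beta$ has $k$-th moment $m(m+\beta)\cdots(m+(k-1)\beta)\geq\E Y^k$. Expanding the power, $\E(n\bar Y)^s$ is at most the $s$-th moment of a sum of $n$ independent such variables. That sum is gamma with mean $nm$ and scale $\beta$, so the moment is at most $(nm+s\beta)^s$.
\end{proof}

\begin{lemma}\label{lem:morrey}
Let $B$ be the closed ball of radius $r$ about $0$ in $\R^d$, and $F:B\to\R^k$ a random Lipschitz map. Let $J(u)$ be a jointly measurable random matrix that equals the derivative of $F$ at almost every $u$. If $\|J(u)v\|_{2d}\leq M$ for all $u\in B$ and all unit vectors $v$, then
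$$
\bigl\|\,\|J(u)\|_\op\bigr\|_{2d}\leq5M\quad(u\in B),\qquad \Bigl\|\sup_{u\in B}|F(u)-F(0)|\Bigr\|_{2d}\leq40rM.
$$
\end{lemma}
\begin{proof}
The unit sphere has a $\frac12$-net with at most $5^d$ points, and $\|J(u)\|_\op$ is at most twice the maximum of $|J(u)v|$ on it. The first bound follows since $2\cdot(5^d)^{1/2d}\leq5$.

For the second we follow the proof of Morrey's inequality. Let $\bar F$ be the average of $F$ on $B$, and let $I=(\avg_B\|J\|_\op^{2d})^{1/2d}$. For $u\in B$, the set $u+t(B-u)$ lies in $B$ and has $t^d$ times its volume. By H\"older's inequality,
$$
|F(u)-\bar F|\leq2r\int_0^1\avg_{u'\in B}\|J(u+t(u'-u))\|_\op\,dt\leq2rI\int_0^1t^{-1/2}\,dt=4rI.
$$
So $\sup|F-F(0)|\leq8rI$, and $\|I\|_{2d}\leq5M$ by Fubini's theorem.
\end{proof}

\section{Dead Neurons}\label{sec:dead}

We begin with the lower bound in Theorem \ref{thm:sharp}. A neuron is \textit{dead} if it is active nowhere.

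\begin{proposition}\label{prop:dead}
Let $L\geq2$ and let $\theta$ be standard Gaussian. With probability at least $e^{-Cw}$, the fibre $\rho^{-1}(\theta)$ is neither equal to $H\cdot\theta$ nor homeomorphic to $H$.
\end{proposition}
\begin{proof}
Suppose that some neuron is dead and that all biases are nonzero. Without changing $\rho(\theta)$, we may set the outgoing weights of this neuron to $0$, then choose its row freely, and then rescale the other $N-1$ neurons. So the fibre is a semialgebraic set of dimension at least $N+1$, while $\dim H=N$. It therefore suffices to find a dead neuron with probability $e^{-Cw}$.

For $1\leq\ell\leq L-1$, a neuron of layer $\ell+1$ is dead if all entries of its row are negative, as observed in \cite{GLMW}. This has probability $2^{-n_\ell-1}$. Writing $m=n_0+1$ and $n=n_1$, we are thus done unless $w=n_0$ and $n\geq6400m$.

In that case put $\Phi(u)=n^{-1/2}\sigma([A_1\ b_1]u)$ for $u\in\R^m$. Let $a\in\R^n$ be the weight vector of a neuron in layer $2$, and let $p=n^{-1/2}(1,\dots,1)$. Since $\sigma$ is $1$-Lipschitz, the Sudakov--Fernique inequality gives the first bound below. Symmetrization and the contraction principle give the second (see \cite{LT} for these tools):
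$$
\E\sup_{|u|\leq1}\ip a{\Phi(u)}\leq\sqrt m,\qquad
\E\sup_{|u|\leq1}\Bigl(\frac{|u|}{\sqrt{2\pi}}-\ip p{\Phi(u)}\Bigr)\leq2\sqrt{\frac mn}\leq\frac1{40}.
$$
By Markov's inequality, with probability at least $1/2$ we have $\ip a{\Phi(u)}\leq4\sqrt m$ and $\ip p{\Phi(u)}\geq1/4$ for all unit vectors $u$. Then $\ip{a-16\sqrt m\,p}{\Phi}\leq0$ everywhere. The law of $a-16\sqrt m\,p$ has a density with second moment $e^{256m}$ with respect to the law of $a$. By Cauchy--Schwarz, $\ip a\Phi\leq0$ holds everywhere with probability at least $\frac14e^{-256m}$. If the bias of the neuron is also negative, which has independent probability $1/2$, the neuron is dead.
\end{proof}

\section{Structure of Generic Fibres}\label{sec:fibres}

This section establishes the deterministic criterion.

\begin{defin}
Let $O\subseteq\R^{n_0}$ be open. A parameter is \textit{linked in $O$} if
\begin{enumerate}
\item at every point of $O$, each of the layers $2,\dots,L$ has an active neuron, and
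\item one can choose a (nonempty) component $\Sigma_\nu$ of $Z_\nu\cap O$ for every $\nu$, so that $\Sigma_\mu\cap\Sigma_\nu\neq\emptyset$ whenever $\ell(\nu)=\ell(\mu)+1$.
\end{enumerate}
\end{defin}

\begin{proposition}\label{prop:linked}
Let $\theta$ be generic and linked in $O$. If $\theta'\in\Omega$ is any parameter with $\rho(\theta')=\rho(\theta)$ on $O$, then $\theta'\in H\cdot\theta$.
\end{proposition}

We first describe $f=\rho(\theta)$ near a point $x$. Replace $\sigma$ by the identity at the neurons active at $x$, and by $0$ at all others. The resulting network computes affine functions $\alpha_\nu$ and $\alpha$ in place of $z_\nu$ and $f$. Near $x$,
\begin{equation}\label{eq:local}
z_\nu=\alpha_\nu+\sum_{\mu\in V(x),\ \ell(\mu)<\ell(\nu)}\gamma_{\nu\mu}\,\sigma(z_\mu),\qquad f=\alpha+\sum_{\mu\in V(x)}\gamma_\mu\,\sigma(z_\mu).
\end{equation}
Here $\gamma_{\nu\mu}$ is the sum of the products of weights along the paths from $\mu$ to $\nu$ whose intermediate neurons are active at $x$. The vector $\gamma_\mu$ is defined likewise by paths to the outputs. This is the abs-normal form of \cite{Gri}, and the next lemma is a version of the supertransversality of \cite{Mas}.

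\begin{lemma}\label{lem:chart}
Let $\theta$ be generic and $x\in\R^{n_0}$. The gradients of the $\alpha_\nu$, $\nu\in V(x)$, are linearly independent. The functions $z_\nu$, $\nu\in V(x)$, are among the coordinates of a piecewise affine homeomorphism from a neighbourhood of $x$ to an open cube, taking $x$ to its centre $0$.
\end{lemma}
\begin{proof}
Let $F$ be the field generated by all coordinates of $\theta$ other than the $b_\nu$, $\nu\in V(x)$. For $\nu\in V(x)$, the function $\alpha_\nu-b_\nu$ has coefficients in $F$, and $\alpha_\nu(x)=0$. If the gradients were dependent, some nontrivial combination $\sum t_\nu\alpha_\nu$ with $t_\nu\in F$ would be constant, hence zero. Evaluating it at the origin gives $\sum t_\nu b_\nu\in F$, contradicting genericity.

Complete these $\alpha_\nu$ to an affine coordinate system centred at $x$. The equations \eqref{eq:local} for $\nu\in V(x)$ are unitriangular, so replacing each $\alpha_\nu$ by $z_\nu$ is a piecewise linear change of coordinates.
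\end{proof}

Thus $Z_\nu$ is a manifold of dimension $n_0-1$ whose simple points are dense. An intersection of $j$ of these sets is a manifold of dimension $n_0-j$, or is empty. Since $\nabla\alpha_\nu\neq0$, every hidden layer below $\nu$ has an active neuron at each point of $Z_\nu$.

For the rest of the section $\theta$ is generic and linked in $O$. Each $\Sigma_\nu$ is then open in $Z_\nu$. Near a simple point of $Z_\nu\cap O$ we have
\begin{equation}\label{eq:kink}
f=\alpha+\gamma_\nu\,\sigma(\alpha_\nu)\quad\text{with }\gamma_\nu\neq0,
\end{equation}
because each coordinate of $\gamma_\nu$ is a nonempty sum of distinct monomials in the weights. Consequently the points of $O$ near which $f$ is not affine are exactly those of $O\cap\bigcup_\nu Z_\nu$.

\begin{lemma}\label{lem:row}
Let $1\leq\ell\leq L$, and let $\nu$ be a neuron of layer $\ell+1$, hidden or output. Consider a function
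$$
g=\sum_{\ell(\mu)=\ell}p_\mu\,\sigma(\tau_\mu z_\mu)+p_0,\qquad p_\mu,p_0\in\R,\quad\tau_\mu\in\{\pm1\}.
$$
\begin{enumerate}
\item Suppose that $g=\lambda z_\nu$ on an open set $O'$ meeting $Z_\mu$ for every $\mu$ in layer $\ell$. Then $((p_\mu),p_0)=\lambda(a_\nu,b_\nu)$. If $\lambda\neq0$, then all $\tau_\mu=1$.
\item If $\nu$ is hidden and $g$ vanishes on $\Sigma_\nu$, then the hypothesis of (1) holds for some $\lambda$ and $O'$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $M=\{\mu:\tau_\mu=-1\}$. Since $\sigma(-t)=\sigma(t)-t$, on $O'$ we have
$$
\sum_\mu(p_\mu-\lambda a_{\nu\mu})\,\sigma(z_\mu)-\sum_{\mu\in M}p_\mu z_\mu+p_0-\lambda b_\nu=0.
$$
The set $O'$ contains a simple point of each $Z_\mu$. Near it $\sigma(z_\mu)$ is not affine and every other term is, so $p_\mu=\lambda a_{\nu\mu}$.

Suppose $\lambda\neq0$ and $M\neq\emptyset$. Then $\sum_{\mu\in M}a_{\nu\mu}z_\mu$ is constant on $O'$. At one of the simple points just used, its derivative in $x_1$ is a sum of distinct monomials. There is one for each path from the first input, through active neurons of layers $1,\dots,\ell-1$, to a neuron of $M$ and on to $\nu$. Such a path exists, so the derivative is nonzero, a contradiction. Hence $\lambda=0$ or $M=\emptyset$, and in both cases $p_0=\lambda b_\nu$.

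(2) Fix $x\in\Sigma_\nu$ and a small neighbourhood of $x$ in $O$ as in Lemma \ref{lem:chart}. The zeros of $z_\nu$ in it form a connected set, so they lie in $\Sigma_\nu$. Divide the neighbourhood into closed regions $R$ by the conditions $\pm z_\mu\geq0$, for $\mu\in V(x)$ with $\ell(\mu)\leq\ell$. On each $R$ both $g$ and $z_\nu$ are affine. By Lemma \ref{lem:chart}, $z_\nu$ is nonconstant on $R$ and has a zero in its interior. Hence $g=\lambda_Rz_\nu$ on $R$. All the regions contain the $z_\nu$-axis of the cube, so the numbers $\lambda_R$ agree.

Thus $g=\lambda(x)z_\nu$ near $x$ for a unique number $\lambda(x)$. This number is locally constant on $\Sigma_\nu$, hence constant. So $g=\lambda z_\nu$ on an open set containing $\Sigma_\nu$, and this set meets every $\Sigma_\mu$ in layer $\ell$.
\end{proof}

For $\nu$ in the first layer the corresponding statement is immediate: $\Sigma_\nu$ is an open piece of a hyperplane, so an affine function vanishing on it is a multiple of $z_\nu$. We can now reduce to generic competitors.

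\begin{lemma}\label{lem:generic}
If $\rho(\theta')=f$ on $O$, then $H\cdot\theta'$ contains a generic parameter.
\end{lemma}
\begin{proof}
Let $K\subseteq\R$ be the field generated by the coefficients of the affine maps that agree with $f$ on some nonempty open subset of $O$. We claim that a rescaling of $\theta$ has all its coordinates in $K$.

By \eqref{eq:kink}, near a simple point $\Sigma_\nu$ is the hyperplane on which two such maps agree. Hence $\Sigma_\nu\cap K^{n_0}$ is dense in $\Sigma_\nu$. Suppose the layers below $\ell\leq L$ have been rescaled to have entries in $K$, and let $\ell(\nu)=\ell$. The linear equations
$$
\ip p{y_{\ell-1}(x)}+p_0=0\qquad(x\in\Sigma_\nu\cap K^{n_0})
$$
in $(p,p_0)$ have coefficients in $K$. By density and Lemma \ref{lem:row}, or the remark after it, their real solutions form the line spanned by the row of $\nu$; this conclusion is unaffected by the rescalings already made. The line is defined over $K$, so a positive multiple of the row has entries in $K$, and we rescale $\nu$ accordingly. Finally, by Lemma \ref{lem:row}(1), the output layer is the unique solution $(A,b)$ of $Ay_L(x)+b=f(x)$, $x\in O\cap\Q^{n_0}$. This system is defined over $K$, and the claim follows.

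The rescaling used $N$ real numbers and $\theta$ is generic. Therefore $K$ has transcendence degree at least $\dim\Omega-N$.

Now rescale $\theta'$, layer by layer, so that each hidden row is zero or has a distinguished entry $\pm1$. The affine pieces of $\rho(\theta')$ have coefficients that are polynomials in $\theta'$, so $K\subseteq\Q(\theta')$. Each of the $N$ hidden rows has a rational entry, and a zero row has at least two. So no row is zero, and $\Q(\theta')$ has transcendence degree exactly $\dim\Omega-N$.

Rescale once more, by positive numbers $\lambda_\nu$ algebraically independent over $\Q(\theta')$. The distinguished entry of $\nu$ becomes $\pm\lambda_\nu$, or $\pm\lambda_\nu/\lambda_\mu$ with $\mu$ in the preceding layer. The field generated by the new coordinates thus contains every $\lambda_\nu$, and then also $\Q(\theta')$. It has transcendence degree $\dim\Omega$, so the new parameter is generic.
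\end{proof}

\begin{lemma}\label{lem:match}
Let $\theta'$ be generic with $\rho(\theta')=f$ on $O$. There is a map $\phi$ from the set of hidden neurons to itself with $\Sigma_\nu\subseteq Z'_{\phi(\nu)}$ and $\ell(\phi(\nu))=\ell(\nu)$ for all $\nu$.
\end{lemma}
\begin{proof}
Let $\Delta$ be the set where $\#V(x)\geq3$ or $\#V'(x)\geq3$. It is closed, and is empty or has dimension at most $n_0-3$. By \eqref{eq:local} and Lemma \ref{lem:chart}, the set $\bigcup Z_\mu$ has one of two forms near each of its points $x\notin\Delta$. If $\#V(x)=1$ it is a hyperplane. If $V(x)=\{\mu,\nu\}$ with $\ell(\mu)\leq\ell(\nu)$, it is
\begin{equation}\label{eq:cross}
\{\alpha_\mu=0\}\cup\{\alpha_\nu+\gamma_{\nu\mu}\sigma(\alpha_\mu)=0\},
\end{equation}
where $\gamma_{\nu\mu}=0$ if the layers are equal. This is a \textit{cross}: four half-hyperplanes with a common boundary, in which cyclically adjacent ones make an angle less than $\pi$. Each of $Z_\mu,Z_\nu$ consists of two nonadjacent ones. The same description applies to $\theta'$.

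Inside $O$ we have $\bigcup Z_\mu\subseteq\bigcup Z'_\mu$, since $f$ is not affine near any point of the first set. A hyperplane contained in a cross consists of two nonadjacent half-hyperplanes. A cross is not contained in a hyperplane. A cross contained in another has the same common boundary, and so equals it. It follows that for each $x\in\Sigma_\nu\setminus\Delta$ there is a neuron $\nu'$ with $Z'_{\nu'}=Z_\nu$ near $x$. It is unique by Lemma \ref{lem:chart}, hence locally constant in $x$, hence constant by Lemma \ref{lem:standard}(3). Call it $\phi(\nu)$. Taking closures gives $\Sigma_\nu\subseteq Z'_{\phi(\nu)}$.

Let $\ell(\nu)=\ell(\mu)+1$. The set $\Sigma_\mu\cap\Sigma_\nu$ is a nonempty manifold of dimension $n_0-2$, so it has a point $x\notin\Delta$. In \eqref{eq:cross} we then have $\gamma_{\nu\mu}=a_{\nu\mu}\neq0$. So near $x$ the set $Z'_{\phi(\mu)}=Z_\mu$ is a hyperplane, while $Z'_{\phi(\nu)}=Z_\nu$ is not. Hence $V'(x)=\{\phi(\mu),\phi(\nu)\}$, and \eqref{eq:local} for $\theta'$ forces $\ell(\phi(\mu))<\ell(\phi(\nu))$. Thus $\ell\circ\phi$ is strictly increasing along any sequence of one neuron from each of the layers $1,\dots,L$. As its values lie in $\{1,\dots,L\}$, we get $\ell\circ\phi=\ell$.
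\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:linked}]
By Lemmas \ref{lem:generic} and \ref{lem:match}, the hidden rows of $\theta'$ are nonzero, and there is a layer-preserving map $\phi$ with $z'_{\phi(\nu)}=0$ on $\Sigma_\nu$. These properties persist when we act on $\theta'$ by $H$ and relabel $\phi$ accordingly. We show by induction on $\ell\leq L$ that, after such an action, $\theta'$ agrees with $\theta$ below layer $\ell$, and
$$
(a'_\mu,b'_\mu)=\tau_\mu(a_\mu,b_\mu),\quad\tau_\mu\in\{\pm1\},\qquad\text{for all $\mu$ in layer $\ell$}.
$$

In the first layer, the row of $\phi(\mu)$ in $\theta'$ is a nonzero multiple of the row of $\mu$ in $\theta$. No two rows in a layer of $\theta$ are proportional, so $\phi$ permutes the layer. An element of $H_{n_1}$ now gives the claim for $\ell=1$.

Assume the claim for $\ell<L$, and let $\nu$ lie in layer $\ell+1$. Lemma \ref{lem:row} applies to $g=z'_{\phi(\nu)}$, with $\lambda\neq0$ because the row of $\phi(\nu)$ is nonzero. So all $\tau_\mu=1$, and this row is a nonzero multiple of the row of $\nu$. As before, $\phi$ permutes layer $\ell+1$, and an element of $H_{n_{\ell+1}}$ completes the step.

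Finally, apply Lemma \ref{lem:row}(1) to each output of $\theta'$, with $\ell=L$, $\lambda=1$ and $O'=O$. The signs in layer $L$ are all $1$ and the output layers agree.
\end{proof}

\section{Structure of Random Networks}\label{sec:random}

We now define the set $\mathcal W$ for $L\geq2$ and estimate its measure.

\begin{defin}\label{def:flat}
Weights $(A_\ell)_\ell$ are \textit{nearly flat} if there are an integer $d\geq1$, an affine map $\iota:\R^d\to\R^{n_0}$, unit vectors $e_\nu\in\R^d$ and numbers $s_\nu>0$ with the following property. For the network with these weights and zero biases, and for all $|u|\leq1$,
\begin{enumerate}
\item[(a)] $|s_\nu z_\nu(\iota(u))-\ip{e_\nu}u|<\frac1{10}$ for every $\nu$;
\item[(b)] $|\ip{e_\mu}{e_\nu}|\leq\frac1{10}$ for all $\mu\neq\nu$;
\item[(c)] $y_\ell(\iota(u))\neq0$ for $1\leq\ell\leq L-1$.
\end{enumerate}
\end{defin}

By compactness of the ball, the nearly flat weights form an open set. This set is invariant under multiplying any $A_\ell$ by a positive scalar.

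\begin{proposition}\label{prop:flat}
Let $L\geq2$, and let the $A_\ell$ consist of independent random rows. Then the weights are nearly flat with probability at least $1-CN^2\exp(-cw/L^3)$.
\end{proposition}

We first treat one layer. Let $A$ be an $n\times n'$ matrix with independent random rows $a_i$, where $n\geq w$ and $n'\geq3$. For $q\in\R^{n'}$ put
$$
T(q)=\sqrt{2/n}\;\mathrm{diag}\bigl(\one[\ip{a_i}q>0]\bigr)\,A,
$$
so that $T(q)q=\sqrt{2/n}\,\sigma(Aq)$. The symmetry argument for the first two parts below is familiar; see \cite{HN}.

\begin{lemma}\label{lem:layer}
Fix $p,p',q,q'\in\R^{n'}$ and an integer $s\geq1$.
\begin{enumerate}
\item $\bigl\||T(q)p|^2\bigr\|_s\leq(1+Cs/w)|p|^2$.
\item If $q\neq0$ and $0<\delta<1$, then $\Prob\bigl(|T(q)p|^2<(1-\delta)|p|^2\bigr)\leq2e^{-c\delta^2w}$.
\item If $|q'|\geq1/2$, then
$$
\bigl\||T(q)p-T(q')p'|^2\bigr\|_s\leq\Bigl(1+\frac{Cs}w\Bigr)|p-p'|^2+C\Bigl(|q-q'|+\frac sw\Bigr)\bigl(|p|^2+|p'|^2\bigr).
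$$
\end{enumerate}
\end{lemma}
\begin{proof}
For a unit vector $p$, the variable $|T(q)p|^2$ is an average of $n$ independent copies of $Y=2\cdot\one[\ip aq>0]\ip ap^2$. If $q=0$ then $Y=0$. Otherwise $\E Y=1$, because $a$ and $-a$ have the same law. By \eqref{eq:subg}, $\E Y^k\leq(k-1)!\,C^{k-1}$ for $k\geq2$. Lemma \ref{lem:gamma} gives (1), and Bernstein's inequality \cite[Ch.~2]{Ver} gives (2).

For (3), let $F$ be the cone of vectors $a$ for which exactly one of $\ip aq,\ip a{q'}$ is positive. Comparing coordinates,
\begin{equation}\label{eq:flip}
|T(q)p-T(q')p'|^2\leq|T(q)(p-p')|^2+\frac2n\sum_{i=1}^n\one[a_i\in F]\bigl(\ip{a_i}p^2+\ip{a_i}{p'}^2\bigr).
\end{equation}
Let $v$ be a unit vector, and take a $3$-dimensional subspace containing $q,q',v$. The fraction of its unit sphere lying in $F$ is $\angle(q,q')/\pi$ if $q\neq0$, and $1/2$ if $q=0$. In either case it is at most $|q-q'|/|q'|\leq2|q-q'|$. By \eqref{eq:density}, for $k\geq1$,
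$$
\E\bigl(2\cdot\one[a\in F]\ip av^2\bigr)^k\leq C|q-q'|\int_{\R^3}(2|t|^2)^ke^{-c|t|^2}dt\leq|q-q'|\,(k-1)!\,C^k.
$$
Now bound the first term of \eqref{eq:flip} by (1), and the terms in $p$ and in $p'$ by Lemma \ref{lem:gamma} with $m=C|q-q'|$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:flat}]
Let $\varepsilon>0$ be a small absolute constant. It is fixed in Step 3, and the constants before that point do not depend on it. Put
$$
r=\varepsilon/L,\qquad d=\lfloor\varepsilon w/L\rfloor.
$$
We may assume $w\geq L/\varepsilon$, since otherwise the assertion is trivial for a large enough $C$. Then $d\geq\varepsilon w/(2L)$, $1\leq d<w$ and $w\geq3$.

For $u\in\R^d$ with $|u|\leq r$, let $q_0(u)=(1,u,0,\dots,0)\in\R^{n_0}$, and let $J_0$ be its constant derivative. For $1\leq\ell\leq L-1$, let $T_\ell$ be the map $T$ built from $A_\ell$, and put
$$
q_\ell(u)=T_\ell(q_{\ell-1}(u))\,q_{\ell-1}(u),\qquad J_\ell(u)=T_\ell(q_{\ell-1}(u))\,J_{\ell-1}(u).
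$$
The activation pattern is locally constant at almost every $u$, and there $J_\ell$ is the derivative of $q_\ell$. For $\nu$ in layer $\ell+1$, where $0\leq\ell\leq L-1$, put
$$
\zeta_\nu(u)=\ip{a_\nu}{q_\ell(u)},\qquad g_\nu=J_\ell(0)^Ta_\nu,\qquad R_\nu=\sup_{|u|\leq r}|\zeta_\nu(u)-\zeta_\nu(0)-\ip{g_\nu}u|.
$$
Up to positive constant factors, $q_\ell$ and $\zeta_\nu$ are $y_\ell\circ q_0$ and $z_\nu\circ q_0$ for the network with zero biases.

\textit{Step 1: upper bounds.} Fix $u$ and a unit vector $v\in\R^d$. Apply Lemma \ref{lem:layer}(1) with $s=2d$ to each layer, conditionally on the earlier ones. Since $(1+Cd/w)^L\leq2$ for small $\varepsilon$,
\begin{equation}\label{eq:mom}
\bigl\||J_\ell(u)v|^2\bigr\|_{2d}\leq2,\qquad\bigl\||q_\ell(0)|^2\bigr\|_{2d}\leq2.
\end{equation}
With Lemma \ref{lem:morrey} this gives
\begin{equation}\label{eq:sup}
\|q_\ell(0)\|_{2d}\leq2,\qquad\bigl\|\,\|J_\ell(0)\|_\op\bigr\|_{2d}\leq10,\qquad\Bigl\|\sup_{|u|\leq r}|q_\ell(u)-q_\ell(0)|\Bigr\|_{2d}\leq80r.
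\end{equation}

\textit{Step 2: variation of the derivative.} Let $G_\ell$ be the event that $|q_j(0)|\geq1/2$ for all $j\leq\ell$. It is determined by $A_1,\dots,A_\ell$. For fixed $u$ and $v$ put
$$
\delta_\ell=\bigl\|\one_{G_\ell}\,|J_\ell(u)v-J_\ell(0)v|^2\bigr\|_d,
$$
so that $\delta_0=0$. Condition on $A_1,\dots,A_{\ell-1}$, and on the event $G_{\ell-1}\supseteq G_\ell$ apply Lemma \ref{lem:layer}(3) with $s=d$ and
$$
q=q_{\ell-1}(u),\quad q'=q_{\ell-1}(0),\quad p=J_{\ell-1}(u)v,\quad p'=J_{\ell-1}(0)v.
$$
Then take the norm $\|\cdot\|_d$ over the earlier layers. By Minkowski's inequality and Cauchy--Schwarz,
$$
\delta_\ell\leq\Bigl(1+\frac{Cd}w\Bigr)\delta_{\ell-1}+C\Bigl(\|q-q'\|_{2d}+\frac dw\Bigr)\bigl\||p|^2+|p'|^2\bigr\|_{2d}.
$$
By \eqref{eq:mom} and \eqref{eq:sup}, the right side is at most $(1+C\varepsilon/L)\delta_{\ell-1}+C\varepsilon/L$. Hence $\delta_\ell\leq C\varepsilon$ for all $\ell\leq L-1$.

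For $\nu$ in layer $\ell+1$, the row $a_\nu$ is independent of $A_1,\dots,A_\ell$. So \eqref{eq:subg} gives
$$
\bigl\|\one_{G_\ell}\ip{a_\nu}{J_\ell(u)v-J_\ell(0)v}\bigr\|_{2d}\leq C\sqrt{d\,\delta_\ell}\leq C\sqrt{\varepsilon d}.
$$
Lemma \ref{lem:morrey}, applied to $u\mapsto\one_{G_\ell}(\zeta_\nu(u)-\ip{g_\nu}u)$, now yields
\begin{equation}\label{eq:rem}
\|\one_{G_\ell}R_\nu\|_{2d}\leq Cr\sqrt{\varepsilon d}.
\end{equation}

\textit{Step 3: bounds with high probability.} By Markov's inequality, $\Prob(X>3\|X\|_{2d})\leq9^{-d}$. We apply this to \eqref{eq:sup} and \eqref{eq:rem}, and fix $\varepsilon$ small enough. Outside an event of probability $4N\cdot9^{-d}$, for all $\ell\leq L-1$ and all $\nu$ in layer $\ell+1$,
\begin{equation}\label{eq:good}
|q_\ell(0)|\leq6,\quad\|J_\ell(0)\|_\op\leq30,\quad\sup_{|u|\leq r}|q_\ell(u)-q_\ell(0)|\leq\frac14,\quad\one_{G_\ell}R_\nu\leq\frac{r\sqrt d}{100}.
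\end{equation}

Next apply Lemma \ref{lem:layer}(2) with $\delta=1/(2L)$ to $q_{\ell-1}(0)$ and to the $d$ columns of $J_{\ell-1}(0)$, for $\ell=1,\dots,L-1$ in turn. Until the first failure we have $q_{\ell-1}(0)\neq0$, so the lemma applies. There are $(d+1)(L-1)\leq N$ applications, and $(1-\delta)^L\geq1/2$. So outside an event of probability $2Ne^{-cw/L^2}$,
\begin{equation}\label{eq:lower}
|q_\ell(0)|^2\geq\frac12,\qquad\|J_\ell(0)\|_\HS^2\geq\frac d2\qquad(0\leq\ell\leq L-1).
\end{equation}
In particular every $G_\ell$ then holds.

\textit{Step 4: the linear parts.} Put $e_\mu=g_\mu/|g_\mu|$, or $e_\mu=0$ if $g_\mu=0$. Let $\nu$ lie in layer $\ell+1$, and condition on all rows other than $a_\nu$. This fixes $q_\ell(0)$, $J_\ell(0)$, and $e_\mu$ for every $\mu\neq\nu$ with $\ell(\mu)\leq\ell(\nu)$. Suppose that $q_\ell(0)$ and $J_\ell(0)$ obey their bounds in \eqref{eq:good} and \eqref{eq:lower}. Since $\ip{g_\nu}{e_\mu}=\ip{a_\nu}{J_\ell(0)e_\mu}$, it follows from \eqref{eq:subg} and \eqref{eq:HW} that each of the inequalities
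\begin{equation}\label{eq:linear}
|g_\nu|\geq\frac{\sqrt d}2,\qquad|\ip{g_\nu}{e_\mu}|\leq\frac{\sqrt d}{20},\qquad|\zeta_\nu(0)|\leq\frac{r\sqrt d}{100}
\end{equation}
fails with conditional probability at most $2e^{-cr^2d}$. We have $r^2d\geq\varepsilon^3w/(2L^3)$. So \eqref{eq:good}, \eqref{eq:lower} and all instances of \eqref{eq:linear} hold with probability at least $1-CN^2e^{-cw/L^3}$.

On this event take $\iota(u)=q_0(ru)$. For $|u|\leq1$,
$$
\Bigl|\frac{\zeta_\nu(ru)}{r|g_\nu|}-\ip{e_\nu}u\Bigr|\leq\frac{|\zeta_\nu(0)|+R_\nu}{r|g_\nu|}\leq\frac4{100},
$$
which is (a). The first two bounds in \eqref{eq:linear} give (b). Finally $|q_\ell(ru)|\geq\frac12-\frac14$, which gives (c).
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

It remains to join the two preceding sections. Definition \ref{def:flat} controls only the values of the preactivations, so their zero sets may still be disconnected. Lemma \ref{lem:separate} selects suitable components.

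\begin{proposition}\label{prop:join}
Let $L\geq2$. A generic parameter $\theta$ with nearly flat weights is identifiable.
\end{proposition}
\begin{proof}
As $R\to\infty$, the function $z_\nu(Rx)/R$ converges uniformly on compact sets to the preactivation of $\nu$ in the network with zero biases. Replacing $\iota$ by $R\iota$ and $s_\nu$ by $s_\nu/R$ for large $R$, we may assume that (a), (b) and (c) hold for $\theta$ itself.

Choose a set $\Lambda$ of $\min\{2,n_L\}$ neurons of layer $L$. For $\kappa\in\Lambda$, and for every $\nu$ with $\Lambda\neq\{\nu\}$, put
\begin{gather*}
B_\kappa=\bigl\{u:|u|<1,\ \ip{e_\kappa}u>\tfrac1{10}\bigr\},\\
X_\nu=\bigcup_{\kappa\in\Lambda\setminus\{\nu\}}B_\kappa,\qquad X_\nu^\pm=\bigl\{u\in X_\nu:\pm\ip{e_\nu}u>\tfrac1{10}\bigr\}.
\end{gather*}
By (a) and (c), every hidden layer has an active neuron at each point of $\iota(X_\nu)$. Each of $X_\nu,X_\nu^+,X_\nu^-$ is a union of at most two open convex sets. By (b) these share a point, namely $\frac14(\pm e_\nu+\sum_{\kappa\in\Lambda\setminus\{\nu\}}e_\kappa)$ with the appropriate sign. So all three sets are nonempty and star-shaped.

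By (a), $z_\nu\circ\iota$ is positive on $X_\nu^+$ and negative on $X_\nu^-$. Its zero set in $X_\nu$ is semialgebraic and separates these two connected sets. By Lemma \ref{lem:separate}, some component $E_\nu$ of the zero set separates them. Define $F_\nu:X_\nu\to\R$ to be the distance to $E_\nu$ on the component of $X_\nu\setminus E_\nu$ containing $X_\nu^+$, and minus that distance elsewhere. Then $F_\nu$ is continuous, vanishes exactly on $E_\nu$, and has sign $\pm$ on $X_\nu^\pm$.

Let $\ell(\nu)=\ell(\mu)+1$ and $\kappa\in\Lambda\setminus\{\nu\}$. Then $\kappa,\mu,\nu$ are distinct. By (b), the square
$$
(s,t)\mapsto\tfrac14(e_\kappa+se_\mu+te_\nu),\qquad(s,t)\in[-1,1]^2,
$$
lies in $B_\kappa\subseteq X_\mu\cap X_\nu$. Its sides $s=\pm1$ lie in $X_\mu^\pm$, and its sides $t=\pm1$ lie in $X_\nu^\pm$. Lemma \ref{lem:standard}(4), applied to $F_\mu$ and $F_\nu$, gives $E_\mu\cap E_\nu\neq\emptyset$.

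\textit{The case $n_L\geq2$.} Here $E_\nu$ is defined for every $\nu$. Let $O$ be the open set on which every hidden layer has an active neuron, and let $\Sigma_\nu$ be the component of $Z_\nu\cap O$ containing $\iota(E_\nu)$. Then $\theta$ is linked in $O$, and Proposition \ref{prop:linked} applies.

\textit{The case $n_L=1$.} Deleting the output layer leaves a generic parameter $\bar\theta$ of architecture $(n_0,\dots,n_{L-1},1)$, which realizes $z=z_L$. The sets $\iota(E_\nu)$ show that $\bar\theta$ is linked in the same set $O$, on which $z>0$. By (a), the last preactivation of the network with zero biases takes both signs. So $z$ is unbounded above and below.

Write $\rho(\theta)=v\sigma(z)+b$ with $v\neq0$, and suppose that it equals $\rho(\theta')=v'\sigma(z')+b'$. The ray $b+[0,\infty)v$ then lies in $b'+[0,\infty)v'$. After rescaling the last hidden neuron of $\theta'$, we therefore have $v'=v$ and $b=b'+tv$ with $t\geq0$. Thus
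$$
\sigma(z')=\sigma(z)+t,
$$
and in particular $z'-t=z$ on $O$. Delete the output layer of $\theta'$ and lower its last remaining bias by $t$. By Proposition \ref{prop:linked}, the resulting parameter lies in the orbit of $\bar\theta$. Hence $z'=z+t$ everywhere. Evaluating the displayed identity at a point where $z<-t$ gives $t=0$. Therefore $\theta'\in H\cdot\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $L=1$ let $\mathcal W$ consist of all weights, and for $L\geq2$ let it consist of the nearly flat weights. Part (2) is Proposition \ref{prop:flat} together with scaling invariance.

Every generic parameter with weights in $\mathcal W$ is identifiable. For $L\geq2$ this is Proposition \ref{prop:join}. For $L=1$ it is Proposition \ref{prop:linked}, because a generic shallow parameter is linked in $\R^{n_0}$.

Identifiability is a first-order property of $\theta$. By Lemma \ref{lem:standard}(1), it depends only on the signs of finitely many nonzero polynomials. Let $Q$ be the product of these polynomials, of all hidden biases, and of one $2\times2$ minor for each pair of rows in each hidden layer. Let $\theta$ have weights in $\mathcal W$, with $Q(\theta)\neq0$. As $\mathcal W$ is open and generic parameters are dense, there is a generic parameter with weights in $\mathcal W$ at which these polynomials have the same signs as at $\theta$. Hence $\rho^{-1}(\theta)=H\cdot\theta$.

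The rows of each hidden layer of $\theta$ are nonzero and pairwise nonproportional. So if $h\cdot\theta=\theta$ and $h_{\ell-1}=1$, then $h_\ell=1$. By induction the stabilizer of $\theta$ is trivial. Its orbit is a fibre of $\rho$ and so is closed. By Lemma \ref{lem:standard}(2), it is diffeomorphic to $H$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
The lower bound is Proposition \ref{prop:dead}. The upper bound follows from Theorem \ref{thm:main}, since $Q(\theta)\neq0$ almost surely.
\end{proof}

\end{document}
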